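# Approximation threshold and parameterized hardness for the multi-item inventory lot-sizing problem with supplier selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the complexity of purchasing $n$ items from $m$ suppliers over $T$ periods at minimum cost. Cárdenas-Barrón, Melo and Santos proved this problem NP-hard using a single period and unboundedly many items and suppliers. We show that the planning horizon is a source of hardness of its own. With unary data and time-independent costs, the problem is XNLP-complete, and hence W[$t$]-hard for every $t$, when parameterized by $n+m$. For fixed $n\ge3$, an $O(T^{n-1-\varepsilon})$ algorithm would beat exhaustive search by an exponential factor for Max-SAT with clauses of unbounded width. We also give an exact algorithm whose exponent approaches $n-1$ if min-plus products can be computed in nearly quadratic time. Finally, we determine the approximation threshold. A deterministic rounding of the facility location formulation has ratio $\ln n+\ln\ln n+O(1)$ for all $m$ and $T$. The leading term is optimal unless P = NP, and it also gives the worst-case integrality gap.

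## 1 Introduction

A company that buys several products must decide when to order, how much to order, and from whom. In the multi-item inventory lot-sizing problem with supplier selection (MIILSPSS), demands are known and orders are uncapacitated. The goal is to minimize the sum of transaction, purchasing and holding costs.

Wagner and Whitin (1958) solved single-item lot-sizing in polynomial time, and Krarup and Bilde (1977) showed that its facility location relaxation is exact. Arslan, Richard and Guan (2016) studied a two-level problem with supplier selection, which is NP-hard but polynomially solvable for a fixed number of suppliers.

Basnet and Leung (2005) proposed an enumerative algorithm and a heuristic for the MIILSPSS. Cárdenas-Barrón, Melo and Santos (2020) proved it NP-hard by embedding uncapacitated facility location in one period. They also introduced a facility location formulation and showed that their $(l,S_j)$-inequalities give the same lower bound. Lin, Huh and Wan (2021) considered a strongly NP-hard multi-product, multi-supplier model and solved a special case by dynamic programming. Single-period instances can be solved in $2^{O(\min\{n,m\})}$ times a polynomial, so they say nothing about long horizons with few items and suppliers.

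Regarding approximation, the greedy algorithm of Hochbaum (1982), applied with one client per demand, has ratio $1+\ln(nT)$. Bosman and Olver (2020) removed the dependence on the horizon, at a constant-factor loss, in replenishment models without supplier-dependent unit prices. Chan, Grant, Könemann and Sharpe (2012) gave general guarantees for structured covering problems, also up to constant factors. Bounds of the form $\ln n+\ln\ln n+O(1)$ are known for covering the line by translates of a union of $n$ intervals (Bollobás, Janson and Riordan, 2011). They are also known for covering programs with $n$ nonzeros per column (Chen, Harris and Srinivasan, 2016), but in the MIILSPSS one order can serve $nT$ demands.

### 1.1 Main contributions and organization

Table 1 compares our results with the best earlier ones known to us.

| Question | Earlier work | This paper |
|---|---|---|
| Hardness | Strongly NP-hard | XNLP-complete for parameter $n+m$ (Theorem 8) |
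| Exponent of $T$ for fixed $n\ge3$ | No nontrivial lower bound | At least $n-1$, conditionally (Theorem 9); at most $n-3+\mu$, where $\mu<3$ is a min-plus exponent (Theorem 11) |
| Approximation ratio | $1+\ln(nT)$ | $\ln n+\ln(\ln n+2)+4$, asymptotically optimal (Theorem 14) |
| Worst-case integrality gap | Between $(1-o(1))\ln n$ and $1+\ln(nT)$ | $(1+o(1))\ln n$ (Corollary 15) |

*Table 1: Summary of results for the MIILSPSS.*

Section 2 defines the problem and collects standard facts. Section 3 proves the hardness results, Section 4 gives the exact algorithm, and Section 5 analyzes the rounding. Section 6 concludes.

## 2 Problem definition and facility location formulation

In this section, we fix the notation and recall three known facts. Write $[a]=\{1,\dots,a\}$.

Item $i\in[n]$ has demand $d_{it}$ in period $t\in[T]$ and unit holding cost $H_i$ per period. Supplier $j\in[m]$ has unit prices $P_{ij}$ and transaction cost $O_j$. All data are nonnegative integers, and backlogging is not allowed.

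An *order* is a pair $p=(j,s)$, with period $s(p)=s$ and cost $O_p=O_j$. It is *available* in each period $t\ge s$, where it supplies item $i$ at unit cost
$$c_{it}(p)=P_{ij}+H_i(t-s).$$
A *plan* is a set of orders together with an assignment of each positive demand to an available order of the set. It pays $O_p$ for each of its orders and $d_{it}c_{it}(p)$ for each demand assigned to $p$. Since there are no capacities, splitting a demand is unnecessary. Let $z^*$ be the minimum cost.

The difference $c_{it}(p)-c_{it}(q)$ does not depend on $t$. For each item we can therefore fix a linear ranking $\prec_i$ of all orders, cheapest first, that is valid in every period.

After scaling by the demands, the linear relaxation of the facility location formulation is
$$z_{LP}=\min\ F(y)+C(X),\qquad F(y)=\sum_pO_py_p,\qquad C(X)=\sum_{i,t,p}d_{it}c_{it}(p)X_{itp},$$
$$\text{subject to}\qquad\sum_pX_{itp}=1,\qquad 0\le X_{itp}\le y_p,\qquad 0\le y_p\le1. \tag{1}$$
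Here $(i,t)$ ranges over the positive demands, and $X_{itp}$ is defined for $s(p)\le t$. We write $y(Q)=\sum_{p\in Q}y_p$.

Number the $M=mT$ orders $1,\dots,M$ by nondecreasing period. Add dummy orders $0$ and $M+1$ of zero cost, in periods $1$ and $T+1$, and put $c_{it}(0)=\infty$. A *chain* is an increasing sequence of orders from $0$ to $M+1$. For $p<q$, with the convention $0\cdot\infty=0$, define
$$K_i(p,q)=\sum_{s(p)\le t<s(q)}d_{it}c_{it}(p).$$

**Lemma 1.** *Choose one chain per item. Pay $K_i(p,q)$ for each consecutive pair in the chain of item $i$, and pay $O_p$ once for each order in the union of the chains. The minimum total is $z^*$.*

*Proof.* Chains of finite total define a plan of the same cost. Conversely, take an optimal plan and assign each demand of item $i$ to the $\prec_i$-first available order of the plan. When the assigned order changes, the new one ranks higher, so it was unavailable for all earlier demands. The orders used by $i$ thus have increasing periods, and each serves all demands from its own period until the period of the next. ∎

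**Lemma 2** (Wagner and Whitin, 1958; Krarup and Bilde, 1977). *For one item and arbitrary nonnegative order costs $O_p$, we have $z^*=z_{LP}$, and an optimal plan can be found in polynomial time.*

*Proof.* By Lemma 1, an optimal plan is given by a shortest path.

Given $(X,y)$ satisfying (1), build a random set by processing the orders from cheapest to most expensive. Let $\sigma$ be the earliest period of an order chosen so far, or $\infty$ if there is none. Choose the next order $p$ on an event of probability $y_p$ on which $\sigma$ takes its largest values, breaking ties at random. For $t\ge s(p)$, this changes $\Pr(\sigma>t)$ to $\max\{0,\Pr(\sigma>t)-y_p\}$. For $t<s(p)$, it changes nothing.

Hence every initial segment $Q$ of the ranking of the orders available at $t$ contains a chosen order with probability $\min\{1,y(Q)\}\ge\sum_{p\in Q}X_{itp}$. The resulting plan is feasible with probability one and has expected cost at most $F(y)+C(X)$. ∎

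### 2.1 Single-period hardness

**Proposition 3.** *For every $\varepsilon>0$, approximating the MIILSPSS within $(1-\varepsilon)\ln n$ is NP-hard. For all large $n$, some instance has $z^*/z_{LP}\ge(1-\varepsilon)\ln n$.*

*Proof.* Both statements hold for set cover on $n$ elements. The first is due to Dinur and Steurer (2014), and the second is folklore, proved for instance by Chen et al. (2016).

Take one period, an item of unit demand for each element, and a supplier for each set, with $O_j$ equal to the cost of the set. Put $P_{ij}=0$ if set $j$ contains $i$, and $P_{ij}=1+\sum_{j'}O_{j'}$ otherwise. Covers give plans of the same cost, and every plan yields a cover of no greater cost. Fractional covers give solutions of (1) of the same cost. ∎

## 3 Hardness with few items and few suppliers

In this section, we store information in the timing of orders. Under constant demand, a supplier is used at equal intervals, but the phase of these orders is free and can represent a variable. One additional item reads all the phases. Subsection 3.1 defines an auxiliary problem, Subsection 3.2 transforms it into the MIILSPSS, and Subsection 3.3 draws the consequences.

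### 3.1 Register instances

A *register instance* has $k$ registers, a domain $[N]$ and $R$ stages. For each register $j$, the stages are partitioned into $b_j$ *blocks* of consecutive stages. Put $b=\sum_jb_j$.

A *valuation* gives each block of each register a value in $[N]$. Stage $r$ comes with sets $B_{r1},\dots,B_{rk}\subseteq[N]$. It is *passed* if, for every $j$, the value of register $j$ at stage $r$ lies in $B_{rj}$. Let $\mathrm{val}$ be the largest number of stages passed by a valuation.

Our construction will allow values to increase within a block, so we penalize this first. Put $\Gamma=R+1$. Replace stage $r$ by three *tests*, numbered $3r-2$, $3r-1$ and $3r$, which belong to the same blocks as $r$. Test $h$ has a threshold $\theta_h$ and weights $w_{hj}(x)$ for $j\in[k]$ and $x\in[N]$:

- Test $3r-2$ has threshold $0$. Its weight is $\Gamma x$ if $r$ begins a block of register $j$, and $0$ otherwise.
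- Test $3r-1$ has threshold $k-1$. Its weight is $1$ if $x\in B_{rj}$, and $0$ otherwise.
- Test $3r$ has threshold $0$. Its weight is $\Gamma(N-x)$ if $r$ ends a block of register $j$, and $0$ otherwise.

A *loose valuation* $\mathbf x$ consists of values $x_j(h)\in[N]$ that are nondecreasing in $h$ within each block. Its reward is
$$\mathrm{rew}(\mathbf x)=\sum_{h=1}^{3R}\max\Big\{\theta_h,\ \sum_{j=1}^kw_{hj}(x_j(h))\Big\}.$$

**Lemma 4.** *The maximum reward is $(k-1)R+\Gamma Nb+\mathrm{val}$.*

*Proof.* Let $e\ge0$ be the sum, over all blocks, of the last value minus the first. The first and third tests of all stages contribute $\Gamma Nb-\Gamma e$ in total. Test $3r-1$ contributes $k$ if all its conditions hold, and $k-1$ otherwise. Since $\Gamma>R$, the maximum requires $e=0$, which means that $\mathbf x$ is a valuation. ∎

### 3.2 The transformation

Put $L=kN+1$, $G=RN$ and $T=6RL$. Divide the horizon into *cycles* $0,\dots,6R-1$ of $L$ periods each. The first period of a cycle is its *anchor*. For $j\in[k]$ and $x\in[N]$, *slot* $(j,x)$ of a cycle lies $\pi(j,x)=(j-1)N+x$ periods after the anchor. The slots are exactly the other $L-1$ periods of the cycle.

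The items are $0,1,\dots,k$. The suppliers are $1,\dots,k$, a *spot* supplier and a *bulk* supplier.

Item $0$ represents the tests. Define
$$D_h=(L+1)\sum_{j,x}w_{hj}(x),\qquad V_h=\sum_{j,x}\pi(j,x)\,w_{hj}(x),\qquad\Lambda=\max_hD_h.$$
Test $h$ takes place in cycle $2h-2$. In that cycle, item $0$ has demand $(L+1)w_{hj}(x)$ in slot $(j,x)$ and demand $\Lambda-D_h+V_h+\theta_h$ at the anchor. It has no demand in odd cycles. Put
$$\Delta=1+(L+1)\sum_td_{0t}.$$

Item $j\in[k]$ represents register $j$. A block of this register with stages $r,\dots,r'$ *owns* the $a=6(r'-r)+5$ cycles $6r-6,\dots,6r'-2$. Its *segment* consists of $aL+N-1$ consecutive periods, starting at slot $(j,1)$ of cycle $6r-6$. The segment ends just before slot $(j,N)$ of cycle $6r'-1$, so different segments of register $j$ are separated by at least one period. Item $j$ has demand $\Delta$ in each period of its segments, and no other demand. Let $\nu_j$ be the number of these periods.

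Table 2 gives the costs, where $\Pi=G(2L-1)+1$.

| | Supplier $j\in[k]$ | Spot | Bulk | Holding cost |
|---|---|---|---|---|
| Transaction cost | $\Delta GL^2$ | $0$ | $(L+1)\Lambda$ | |
| Item $0$ | $L$ | $L+1$ | $0$ | $1$ |
| Item $i\in[k]$ | $0$ if $i=j$, otherwise $\Pi$ | $\Pi$ | $\Pi$ | $2G$ |

*Table 2: Transaction costs, unit prices and holding costs.*

We split the cost of a plan into two parts. The *register cost* comprises the transaction costs of suppliers $1,\dots,k$ and the purchasing and holding costs of items $1,\dots,k$. The *test cost* comprises the bulk transaction costs and the purchasing and holding costs of item $0$.

A *regular schedule* is a set of orders from suppliers $1,\dots,k$ of the following form. For each block of register $j$, supplier $j$ has one order in each cycle owned by the block. This order lies in a slot $(j,x)$, and $x$ is nondecreasing along the block. There are no other orders.

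Reading the slots in the test cycles turns a regular schedule into a loose valuation. Every loose valuation arises in this way, by repeating the previous value in odd cycles.

**Lemma 5.** *The minimum register cost is*
$$Z=\Delta\sum_{j=1}^k\big(G(2L-1)\nu_j+(N-1)b_j\big).$$
*It can be attained with a given set of orders from suppliers $1,\dots,k$ if and only if that set is a regular schedule. Every optimal plan attains it.*

*Proof.* Consider an order $(j,s)$ that serves $\ell\ge0$ demands of item $j$. These demands lie in distinct periods, so together with them the order costs at least
$$\Delta G\big(L^2+\ell(\ell-1)\big)=\Delta G\big((\ell-L)^2+(2L-1)\ell\big).$$
It costs at least $2\Delta G$ more if the periods are not $s,\dots,s+\ell-1$. Call the order *exact* if the demands of item $j$ that it serves are $L$ demands in periods $s,\dots,s+L-1$.

Call a demand of item $j$ *foreign* if another supplier serves it. A foreign demand costs at least $\Delta\Pi$, with equality if it is bought from the spot supplier in its own period. Thus item $j$ and supplier $j$ together cost at least
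$$\Delta\big(G(2L-1)\nu_j+\#\{\text{foreign demands}\}+G\cdot\#\{\text{inexact orders}\}\big). \tag{2}$$

Since $G>(N-1)b_j$, one inexact order makes (2) larger than the $j$th term of $Z$. Suppose that all orders are exact. Each of them then serves a run of $L$ periods inside one segment. As $N-1<L$, a segment of length $aL+N-1$ holds at most $a$ disjoint runs. It therefore has at least $N-1$ foreign demands, with equality exactly when it holds $a$ runs.

Measured from the start of the segment, the possible starting offsets of $a$ disjoint runs are precisely
$$gL+x_g-1\quad(g=0,\dots,a-1),\qquad\text{where } 1\le x_0\le\dots\le x_{a-1}\le N.$$
These are the positions allowed in a regular schedule. Buying the remaining demands from the spot supplier attains $Z$.

Finally, every register cost is a multiple of $\Delta$. The test cost is nonnegative, and it equals $\Delta-1$ when every demand of item $0$ is bought from the spot supplier in its own period. Hence every optimal plan has register cost $Z$. ∎

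**Lemma 6.** *For a regular schedule with loose valuation $\mathbf x$, the minimum test cost is $\Delta-1-(L+1)\,\mathrm{rew}(\mathbf x)$.*

*Proof.* We measure savings relative to paying $L+1$ for every unit of item $0$, which costs $\Delta-1$ in total.

We may assume that a bulk order serves a demand only at a unit cost below $L+1$, and hence at most $L$ periods after the order. Demands of different tests are at least $L+1$ periods apart. So each bulk order serves at most one test, and the tests can be treated separately.

Fix a test $h$ and consider the bulk orders that serve it. One placed after the anchor serves at most $D_h\le\Lambda$ units. Buying these units from the spot supplier costs no more than the transaction, so this order can be dropped. Those placed at or before the anchor can be replaced by one order at the anchor. Two options remain.

If there is no bulk order, a unit costs less than $L+1$ only when one of the suppliers $1,\dots,k$ has an order in the same period. The unit then costs $L$. The saving is $(L+1)\sum_jw_{hj}(x_j(h))$.

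If there is a bulk order at the anchor, its unit cost is at most $L-1$ throughout the cycle, so it serves the whole test. The cost is $(L+1)(\Lambda+V_h)$, and the test has $\Lambda+V_h+\theta_h$ units of demand. The saving is $(L+1)\theta_h$.

Taking the larger saving in every test proves the claim. ∎

**Proposition 7.** *A register instance can be transformed into an MIILSPSS instance with $k+1$ items, $k+2$ suppliers, $T=6R(kN+1)$ periods and data bounded by a fixed polynomial in $T$, such that*
$$z^*=Z+\Delta-1-(L+1)\big((k-1)R+\Gamma Nb+\mathrm{val}\big).$$
*The transformation can be carried out with $O(kT)$ arithmetic operations, or in logarithmic space.*

*Proof.* Once a regular schedule is fixed, the register cost and the test cost can be minimized independently. The formula therefore follows from Lemmas 4, 5 and 6. All numbers are given by explicit sums, products and maxima of integers that are polynomial in $k$, $N$ and $R$, which gives the remaining claims. ∎

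### 3.3 Consequences

The class XNLP consists of the parameterized problems solvable nondeterministically in time $f(\kappa)|x|^{O(1)}$ and space $f(\kappa)\log|x|$. Here $x$ is the input, $\kappa$ is the parameter and $f$ is computable. Hardness for XNLP implies W[$t$]-hardness for every $t$.

Bodlaender, Groenland, Nederlof and Swennenhuis (2021) showed that *chained multicolored clique* is XNLP-complete under parameterized logspace reductions. Its input is a graph whose vertices are divided into $\lambda\ge2$ layers and colored with $\kappa$ colors, where $\kappa$ is the parameter. The task is to choose one vertex of each color in each layer so that the vertices chosen in any two consecutive layers form a clique.

**Theorem 8.** *With unary data, the decision version of the MIILSPSS is XNLP-complete for each of the parameters $n$, $m$ and $n+m$. In particular, it is W[$t$]-hard for every $t$ when parameterized by $n+m$.*

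*Proof.* For membership, scan the periods, guess the orders one at a time, and accumulate the cost. For parameter $m$, store the latest order of each supplier. For parameter $n$, store the cheapest order so far for each item. Either record determines the cheapest way to serve the current demands, and every stored number has logarithmically many bits.

For hardness, take a chained multicolored clique instance with vertex set $[N]$. Use $k=2\kappa$ registers, one for each combination of a color and a layer parity. Group the stages into consecutive phases $1,\dots,\lambda-1$. The vertex of a given color in layer $a$ is represented by a block of the corresponding register. This block spans phases $a-1$ and $a$, as far as they exist. During phase $a$, the registers thus represent the choices in layers $a$ and $a+1$.

In each phase, create a stage for every pair of registers $j<j'$ and every $(u,v)\in[N]^2$. Suppose that $uv$ is an edge and that $u$ and $v$ have the layers and colors represented by $j$ and $j'$. Then give register $j$ the set $\{u\}$, register $j'$ the set $\{v\}$, and all other registers the set $[N]$. Otherwise, make all sets of the stage empty.

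A valuation passes at most one stage per phase and pair of registers. It passes one exactly when the two values are adjacent vertices of the correct layers and colors. The required choice therefore exists if and only if $\mathrm{val}\ge(\lambda-1)\binom{2\kappa}{2}$. Proposition 7 completes a logspace reduction with $n+m=4\kappa+3$. ∎

Because the horizon is only linear in $N$, the transformation also bounds the exponent of $T$. We use the variable-splitting argument of Pătraşcu and Williams (2010).

**Theorem 9.** *Fix $n\ge3$ and $0<\varepsilon\le1$. Suppose that instances with $n$ items, $n+1$ suppliers and data polynomial in $T$ can be solved in time $O(T^{n-1-\varepsilon})$. Then Max-SAT for a CNF formula $\varphi$ with $v$ variables and clauses of any width can be solved in time $2^{(1-\varepsilon/(n-1))v}\,|\varphi|^{O(1)}$.*

*Proof.* Put $k=n-1$ and add fewer than $k$ dummy variables so that $k$ divides $v$. Split the variables into $k$ equal groups. Register $j$ has a single block, and its $N=2^{v/k}$ values are the assignments to group $j$.

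For each clause and each $j\in[k]$, create a stage that requires groups $1,\dots,j-1$ not to satisfy the clause and group $j$ to satisfy it. A satisfied clause has exactly one passed stage, and an unsatisfied clause has none. So $\mathrm{val}$ is the Max-SAT optimum.

Proposition 7 gives an instance with $T=O(|\varphi|2^{v/k})$ in time $2^{v/k}|\varphi|^{O(1)}$. Solving it in time $O(T^{k-\varepsilon})$ gives the claim. ∎

Theorem 9 does not rely on the exponential time hypothesis, whose refutation was recently announced (see MIT Hardness Group et al., 2026). That hypothesis concerns clauses of bounded width. To our knowledge, no $(2-\eta)^v|\varphi|^{O(1)}$ algorithm with $\eta>0$ is known for Max-SAT with unrestricted width.

## 4 An exact algorithm for a fixed number of items

In this section, we show that raising the exponent $n-1$ in Theorem 9 would require a superquadratic lower bound for the min-plus product. The algorithm records only the orders shared by at least two items, which removes one dimension from the state space.

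For $p<q$, consider increasing sequences of orders from $p$ to $q$. Charge $K_i$ for each consecutive pair, and the transaction cost for each interior order. Let $W_i(p,q)$ be the least total charge.

A *state* is a vector $\mathbf p\in\{0,\dots,M+1\}^n$ whose maximum is attained at least twice. Take any $q>\max\mathbf p$ and any $U\subseteq[n]$ with $|U|\ge2$. There is an arc from $\mathbf p$ to the state obtained by replacing the coordinates in $U$ by $q$. Its length is
$$O_q+\sum_{i\in U}W_i(p_i,q).$$

**Lemma 10.** *The distance from $(0,\dots,0)$ to $(M+1,\dots,M+1)$ is $z^*$.*

*Proof.* A path expands into one chain per item and pays for each order in their union at least once. By Lemma 1, its length is at least $z^*$.

Conversely, take optimal chains. List in increasing order the orders $q>0$ that lie on at least two chains, and for each let $U$ be the set of items whose chains contain it. This defines a path. Every other order lies on at most one chain, so the length of this path is at most $z^*$. ∎

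The min-plus product of matrices $A$ and $B$ has entries $\min_l(A_{al}+B_{lb})$. Call $\mu\in(2,3]$ *admissible* if, for every constant $c$, the product of two $h\times h$ integer matrices with entries bounded by $h^c$ can be computed in time $O(h^\mu)$ on a word RAM. Alman and Vassilevska Williams (2026, Theorem 2) showed that $2.9995$ is admissible.

**Theorem 11.** *Fix $n\ge3$ and an admissible $\mu$. Instances with $n$ items and data polynomial in $mT$ can be solved in time $O\big((mT)^{n-3+\mu}\log(mT)\big)$.*

*Proof.* Prefix sums give all $K_i$ in time $O(M^2)$. Repeated min-plus squaring then gives all $W_i$ in time $O(M^\mu\log M)$. Throughout, we represent $\infty$ by a sufficiently large polynomially bounded integer.

We compute the distances from $(0,\dots,0)$ by recursion on intervals of values of $\max\mathbf p$. Split the current interval into halves $A$ and $B$, each of size at most $h$. First solve $A$. Then relax all arcs from states with maximum in $A$ to states with maximum in $B$, and finally solve $B$. Arcs strictly increase the maximum, so every arc is relaxed after the distance of its tail is final.

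For the relaxation step, fix $U$ and the set $E$ of coordinates at which the tail attains its maximum $p\in A$. There are constantly many choices. In the matrices below, an entry that corresponds to no such tail, or to no defined value of $W_i$, is $\infty$.

1. Suppose that $|E|\ge3$. There are $O(h^2M^{n-3})$ arcs, which we relax directly.
2. Suppose that $|E|=2$ and $U=E$. Arrange the tail distances in a matrix whose rows are indexed by the $n-2$ coordinates outside $E$ and whose columns are indexed by $p$. Multiply it by the matrix $\big(\sum_{i\in U}W_i(p,q)\big)_{p\in A,\,q\in B}$ and add $O_q$.
3. Suppose that $|E|=2$ and $U\ne E$. Choose $i\in U\setminus E$. Index the rows by $p$ and the $n-3$ coordinates outside $E\cup\{i\}$, and the columns by $p_i$. Multiply by the matrix $(W_i(p_i,q))$ with $q\in B$. The product has $O(h^2M^{n-3})$ entries. The position of each entry determines the head of the arc and all remaining terms of its length, so one scan completes the relaxation.

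Cutting the matrices into square blocks, each case needs $O(M^{n-2}/h)$ products of size $h\times h$ and $O(hM^{n-2})$ further work. A recursion level has $O(M/h)$ intervals. It therefore needs $O(M^{n-1}/h^2)$ products and $O(M^{n-1})$ further work.

If $h\ge M^{\mu-2}$, the entries are polynomial in $h$, and the level costs $O(M^{n-1}h^{\mu-2})$. Otherwise, we multiply naively, and it costs $O(M^{n-1}h)$. Both bounds are $O(M^{n-3+\mu})$, and there are $O(\log M)$ levels.

To recover a plan, trace a shortest path backwards, searching for each predecessor in decreasing order of its maximum. Each value of the maximum is scanned once and has $O(M^{n-2})$ states. Expanding the terms $W_i$ into chains takes $O(M^2)$ additional time. ∎

## 5 On the rounding of the facility location formulation

In this section, we match the lower bounds of Proposition 3 for every horizon. We sample a common set of orders and let each item complete it optimally. This combines filtering (Lin and Vitter, 1992) with sampling and alteration (Srinivasan, 2001). The horizon disappears from the analysis because, for each item and order, a single event covers all periods in which the item could need that order.

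Let $n\ge2$ and put
$$\kappa=\lceil\ln n\rceil+1,\qquad\delta=1/\kappa,\qquad\alpha=\lceil\ln(n\kappa)\rceil+2.$$
Both $\ln n$ and $\ln\kappa$ are at most $\kappa-1$, so $\alpha\ge\frac{\kappa}{\kappa-1}\ln(n\kappa)$. Equivalently,
$$e^{-\alpha(1-\delta)}\le\delta/n. \tag{3}$$

Fix $(X,y)$ satisfying (1), and define
$$Q_{it}(p)=\{q:\ q\preceq_ip,\ s(q)\le t\}.$$
These sets grow with $t$. Call $(i,p)$ *critical* if $y(Q_{it}(p))>1-\delta$ for some $t$. In that case, let $A_{ip}$ be the set $Q_{it}(p)$ for the first such $t$.

For a positive demand $(i,t)$, list the available orders according to $\prec_i$. Lay half-open intervals of lengths $y_p$ end to end from $0$, so that the interval of $p$ ends at $y(Q_{it}(p))$. By (1), they cover $(0,1]$. Let $p_{it}(u)$ be the order whose interval contains $u$, and let $g_{it}(u)$ be its unit cost. Filling the demand from the cheapest orders first is optimal for fixed $y$, so
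$$\int_0^1g_{it}(u)\,du\le\sum_pc_{it}(p)X_{itp}. \tag{4}$$
The definitions also give
$$u>1-\delta\text{ and }p=p_{it}(u)\quad\Longrightarrow\quad(i,p)\text{ is critical and }A_{ip}\subseteq Q_{it}(p). \tag{5}$$

For a set $S$ of orders, let $c_{it}(S)$ be the least unit cost of an order of $S$ available at $t$, or $\infty$ if there is none. Define
$$\Phi(S)=\sum_{p\in S}O_p+\frac1\delta\sum_{\substack{(i,p)\text{ critical}\\S\cap A_{ip}=\emptyset}}O_py_p+\sum_{i,t}\frac{d_{it}}\delta\int_{1-\delta}^1\min\{g_{it}(u),c_{it}(S)\}\,du.$$

**Lemma 12.** *Given $S$, a plan of cost at most $\Phi(S)$ can be found in polynomial time.*

*Proof.* For each item $i$, solve the single-item problem in which the orders of $S$ have no transaction cost. Combine the resulting plans with $S$. By Lemma 2, it suffices to give a fractional solution for each item $i$ whose cost is at most the terms of $\Phi(S)$ that involve $i$.

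Put $y'_p=1$ for $p\in S$. For $p\notin S$, put $y'_p=\min\{1,y_p/\delta\}$ if $(i,p)$ is critical and $S\cap A_{ip}=\emptyset$, and $y'_p=0$ otherwise.

Spread demand $(i,t)$ uniformly over $u\in(1-\delta,1]$, and let $p=p_{it}(u)$. If $S$ meets $Q_{it}(p)$, assign the part $u$ to the cheapest available order of $S$. Otherwise, assign it to $p$. In both cases, its unit cost is $\min\{g_{it}(u),c_{it}(S)\}$.

In the second case, (5) shows that $(i,p)$ is critical and that $S$ misses $A_{ip}$. The fraction of the demand assigned to $p$ is at most $\min\{1,y_p/\delta\}=y'_p$. The solution is thus feasible and has the required cost. ∎

**Lemma 13.** *If $S$ contains each order $p$ independently with probability $\min\{1,\alpha y_p\}$, then*
$$\mathbb E\,\Phi(S)\le(\alpha+1)F(y)+C(X).$$

*Proof.* The set $S$ misses any set $Q$ with probability at most $e^{-\alpha y(Q)}$. The first sum in $\Phi$ has expectation at most $\alpha F(y)$. By (3), each $A_{ip}$ is missed with probability at most $\delta/n$, so the second term has expectation at most $F(y)$.

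For the third, fix a positive demand $(i,t)$. For $r\ge0$, let $z(r)$ be the length of $\{u\in(0,1]:g_{it}(u)\le r\}$. Since $g_{it}$ is nondecreasing,
$$\frac1\delta\int_{1-\delta}^1\min\{g_{it}(u),c_{it}(S)\}\,du=\int_0^\infty\min\Big\{1,\frac{1-z(r)}\delta\Big\}\,\mathbf 1[c_{it}(S)>r]\,dr. \tag{6}$$
The available orders of unit cost at most $r$ have total $y$-value at least $z(r)$. Hence $\Pr(c_{it}(S)>r)\le e^{-\alpha z(r)}$. We claim that
$$\min\{1,(1-z)/\delta\}\,e^{-\alpha z}\le1-z\qquad\text{for }0\le z\le1.$$
For $z\ge1-\delta$, this follows from (3). For $z\le1-\delta$, it reads $e^{-\alpha z}\le1-z$. This holds at $0$ and at $1-\delta$, and therefore in between by convexity.

The expectation of (6) is thus at most $\int_0^\infty(1-z(r))\,dr=\int_0^1g_{it}(u)\,du$. Multiplying by $d_{it}$, summing and applying (4) gives at most $C(X)$. ∎

**Theorem 14.** *Let $\rho_n=\ln n+\ln(\ln n+2)+4$. Given a rational solution $(X,y)$ of (1), a deterministic polynomial-time algorithm finds a plan of cost at most*
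$$\rho_nF(y)+C(X).$$
*In particular, the MIILSPSS admits a $\rho_n$-approximation, and $z^*\le\rho_nz_{LP}$.*

*Proof.* Lemma 2 covers $n=1$. For $n\ge2$, we have $\kappa\le\ln n+2$, and so $\alpha+1\le\rho_n$.

The integrand on the right of (6) changes only at unit costs of orders. Hence $\Phi$ is a rational linear combination of polynomially many indicators of the forms $\mathbf 1[p\in S]$ and $\mathbf 1[S\cap Q=\emptyset]$. Its conditional expectations can therefore be computed exactly in polynomial time.

Decide the orders one at a time, never increasing the conditional expectation. By Lemma 13, the final set satisfies $\Phi(S)\le\rho_nF(y)+C(X)$, and Lemma 12 gives the plan. The last assertions follow by starting from an optimal solution of (1). ∎

Note that the factor $\rho_n$ multiplies only the transaction costs of the fractional solution.

**Corollary 15.** *Unless P = NP, the best polynomial-time approximation ratio for the MIILSPSS with $n$ items is $(1+o(1))\ln n$. Unconditionally, the worst-case integrality gap of (1), over all $m$ and $T$, is $(1+o(1))\ln n$.*

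This combines Proposition 3 with Theorem 14. By the equality of bounds proved by Cárdenas-Barrón et al. (2020), the same gap holds for the standard formulation strengthened by all $(l,S_j)$-inequalities.

## 6 Final conclusions

We strengthened the NP-hardness of the MIILSPSS to XNLP-completeness for the combined number of items and suppliers. For fixed $n\ge3$, we placed the exponent of the horizon between $n-1$, conditionally, and $n-3+\mu$. We also determined the leading term of the approximation threshold and of the integrality gap.

The hardness results use time-independent costs. Both algorithms extend to time-dependent transaction costs, prices and linear holding costs, because the rankings $\prec_i$ still exist in that setting.

It remains open whether the term $\ln\ln n$ in Theorem 14 can be removed, and whether the exponent $n-1$ can be reached without faster min-plus products.
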